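# How Many Scoring Rules Does It Take to Make a Metric?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borda count minimizes the total Spearman distance to the input rankings, but no metric characterizes it. We ask how many scoring rules must be tallied, and then combined in any way at all, before the median of some metric can be found. For $n$ items the answer is exactly $\lceil\log_2 n\rceil$. If the metric must be within a constant factor of footrule or Kendall tau, the number lies between the orders $\log^2 n$ and $\log^3 n$. If it is neutral and some median must respect each unanimous preference, exactly $n-1$ rules are needed, and the metric is essentially a weighted footrule. If every median must respect unanimous preferences, no number of scoring rules is enough.

In the last case we also allow arbitrary additive statistics. Up to one entry, the table of pairwise counts used by Kemeny aggregation is the smallest that serves any neutral metric of this kind. These results bound the size of a cluster summary in distance-based clustering.

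## 1 Introduction

Clustering rank data requires a distance between rankings and a way to compute the centroid of a cluster. Positional scoring rules make the second task easy, because a cluster is summarized by one running total per item. Viappiani [2015] identified distances that these rules minimize. He also showed that no metric characterizes Borda count or plurality.

Metrics are nevertheless attractive. Their medians follow a ranking reported by a majority, and many clustering algorithms rely on the triangle inequality. The usual ones need much larger summaries: footrule aggregation counts how often each item takes each position, which amounts to running $n-1$ scoring rules at once.

This suggests a quantitative question: *how many scoring rules does a metric need?* We determine this number, and then study how it grows when the metric must resemble the classical ones or respect unanimous preferences. The earlier impossibility results concern particular rules. Our lower bounds hold for all weights and all procedures that process the totals. Table 1 collects the results.

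**Table 1: Number of scoring rules needed to find a median.**

| Requirement on the distance | Scoring rules | Where |
|---|---|---|
| Paretian semimetric | $1$ | [Marden, 1996] |
| Metric | exactly $\lceil\log_2 n\rceil$ | Prop. 3 |
| Metric within a fixed factor $\lambda>1$ of footrule | $\Omega(\log^2 n)$ and $O(\log^3 n)$ | Props. 4, 5 |
| Neutral weakly Paretian metric, $n\ge5$ | exactly $n-1$ | Prop. 7 |
| Paretian metric, $n\ge4$ | no number suffices | Prop. 9 |

## 2 Distance-based Aggregation

A ranking $\pi\in S_n$ sends each of $n\ge2$ items to its position. We also write it as a list $\langle\pi^{-1}(1),\dots,\pi^{-1}(n)\rangle$. The identity ranking is $\mathrm{id}$, and $(x\ y)$ is obtained from it by exchanging items $x$ and $y$.

A *profile* is a list of rankings $\sigma_1,\dots,\sigma_m$, one per user. Its *medians* for a distance $d$ are the rankings $\pi$ minimizing $\sum_u d(\pi,\sigma_u)$. Replicating a profile does not change its medians, so we may give rankings rational weights.

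In a metric, $y$ is *between* $x$ and $z$ if $d(x,y)+d(y,z)=d(x,z)$. The triangle inequality gives the following.

**Observation 1.** For a metric, both rankings of a two-user profile are medians. A ranking with more than half of the weight is the only median.

**Definition 1.** A distance is *neutral* if $d(\pi\tau,\sigma\tau)=d(\pi,\sigma)$ for every relabeling $\tau$ of the items. It is *Paretian* if, whenever all users rank $a$ above $b$, every median does so. It is *weakly Paretian* if at least one median does so.

For a metric $\rho$ on positions, put
$$d_\rho(\pi,\sigma)=\sum_{i=1}^n\rho(\pi(i),\sigma(i)).$$
This is a neutral metric. The footrule $d_F$ is the case $\rho(r,s)=|r-s|$. Kendall tau $d_K$ counts discordant pairs and satisfies $d_K\le d_F\le2d_K$ [Diaconis and Graham, 1977].

## 3 Tallies and Distances

### 3.1 Additive Summaries

A *tally* is a function $T:S_n\to\mathbb Q$. Its *total* on a profile is $\sum_uT(\sigma_u)$. A *scoring rule* is a weakly decreasing vector $w\in\mathbb Q^n$, and it supplies the $n$ tallies $\sigma\mapsto w(\sigma(i))$. We require rational values because a single real total could encode the whole profile.

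**Definition 2.** A collection of tallies, or of scoring rules, *supports* a distance if some function of $m$ and of the totals returns a median of every profile.

This function is arbitrary and may break ties as it likes. For metrics, the condition turns out to be linear.

**Proposition 1.** *Tallies $T_1,\dots,T_t$ support a metric $d$ if and only if every difference $d(\pi,\cdot)-d(\pi',\cdot)$ lies in the real span of $1,T_1,\dots,T_t$. In that case $m$ and the totals determine the whole set of medians.*

**Proof:** If the differences lie in the span, then $m$ and the totals decide every comparison between two candidate medians.

Conversely, let $f=d(\pi,\cdot)-d(\pi',\cdot)$ and $\delta=d(\pi,\pi')>0$. By induction on $\delta$, we may assume that no third ranking is between $\pi$ and $\pi'$. Suppose that $f$ is outside the span. Since the tallies are rational, some integer vector is orthogonal to the span but not to $f$. Its positive and negative parts are profiles $P^+$ and $P^-$ with the same size and totals, on which $f$ has different sums $f^+$ and $f^-$.

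After replication, $|f^+-f^-|>\delta$. Choose an integer $j$ such that $f^++j\delta$ and $f^-+j\delta$ have strictly opposite signs. Add $N$ copies of $\pi$ and $N+j$ copies of $\pi'$ to both profiles. For large $N$, only $\pi$ and $\pi'$ can be medians, and their costs differ by $f^\pm+j\delta$. The two profiles thus have different unique medians, a contradiction. ■

### 3.2 Metrics on Positions

Given scoring rules $w_1,\dots,w_q$, let $\mathcal W\subseteq\mathbb R^n$ be the span of these vectors and the constant vector.

**Proposition 2.** *Suppose that $w_1,\dots,w_q$ support a metric $d$, and let $\bar d(\pi,\sigma)$ be the average of $d(\pi\tau,\sigma\tau)$ over $\tau\in S_n$. Then $\bar d=d_\rho$ for a metric $\rho$ such that*
$$\rho(r,\cdot)-\rho(s,\cdot)\in\mathcal W\quad\text{for all positions } r,s.\tag{1}$$

**Proof:** Let $\mathcal U$ be the space of functions $\sigma\mapsto\sum_i f_i(\sigma(i))$ with all $f_i\in\mathcal W$. It is closed under relabeling, so by Proposition 1 it contains the differences of the neutral metric $\bar d$. Since $\sum_\pi\bar d(\pi,\cdot)$ is constant, it contains $\bar d(\mathrm{id},\cdot)$ too. Neutrality then gives
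$$\bar d(\pi,\sigma)=\sum_i c(\pi(i),\sigma(i)),\qquad c(r,\cdot)\in\mathcal W.$$
Put $\rho(r,s)=\frac12[c(r,s)+c(s,r)-c(r,r)-c(s,s)]$. Symmetry and $\bar d(\pi,\pi)=0$ give $\bar d=d_\rho$. For $r\ne s$ we have $2\rho(r,s)=\bar d(\mathrm{id},(r\ s))>0$.

For distinct $r,s,t$, exchanging positions $r,s$ and then positions $s,t$ produces a 3-cycle. Hence
$$\rho(r,s)+\rho(s,t)+\rho(r,t)\le2\rho(r,s)+2\rho(s,t),$$
which is the triangle inequality for $\rho$.

Finally, $e=\rho-c$ satisfies $\sum_re(r,\sigma(r))=0$ for all $\sigma$. Comparing two permutations that differ only at $r$ and $s$ shows that $e(r,\cdot)-e(s,\cdot)$ is constant. This proves (1). ■

## 4 Connection between Scoring Rules and Metrics

### 4.1 Arbitrary Metrics

We can now answer the opening question. The rules that attain the bound are Borda count and its successive halvings, rounded down.

**Proposition 3.** *The least number of scoring rules that support a metric on $S_n$ is $\lceil\log_2n\rceil$. It is attained by a neutral metric.*

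**Proof:** Let $q=\lceil\log_2n\rceil$ and $w_j(r)=\lfloor(n-r)/2^j\rfloor$, so that $w_q=0$. The binary digits of $n-r$ are $b_j(r)=w_j(r)-2w_{j+1}(r)$ for $0\le j<q$. Let $\rho$ be the Hamming distance between digit strings:
$$\rho(r,s)=\sum_{j}\,[b_j(r)+b_j(s)-2b_j(r)b_j(s)].$$
Each $\rho(r,\cdot)$ is a combination of $1,w_0,\dots,w_{q-1}$, so these $q$ rules support $d_\rho$.

The lower bound uses the volume argument of Danzer and Grünbaum [1962]. Suppose that $w_1,\dots,w_q$ support a metric, and take $\rho$ from Proposition 2. Let $B$ be the convex hull of the points $W(x)=(w_1(x),\dots,w_q(x))$, and put $B_r=\frac12(W(r)+B)\subseteq B$.

For $r\ne s$, (1) gives an affine function $f$ with $f(W(x))=\rho(r,x)-\rho(s,x)$. On $B$ it has minimum $-\rho(r,s)$ at $W(r)$ and maximum $\rho(r,s)$ at $W(s)$. Thus $f$ is nonconstant, $f\le0$ on $B_r$, and $f\ge0$ on $B_s$. The $n$ sets $B_r$ therefore have disjoint interiors in the affine hull of $B$. Each has at least $2^{-q}$ times the volume of $B$, so $n\le2^q$. ■

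**Observation 2.** By Proposition 1, the same argument applies to the $n!$ points $(T_1(\sigma),\dots,T_t(\sigma))$. Any metric therefore needs at least $\log_2n!\sim n\log_2n$ tallies, and the construction is asymptotically optimal even among arbitrary tallies.

### 4.2 Metrics Close to Footrule

Binary digits are a poor measure of displacement. A metric that approximates footrule, or Kendall tau, needs more rules.

**Proposition 4.** *Let $n\ge3$. If $q$ scoring rules support a metric $d$ with $d_F\le d\le\lambda d_F$, then*
$$q+1\ge\Big(\frac{\ln n-1}{2\lambda}\Big)^2.$$

**Proof:** The average $\bar d$ obeys the same inequalities, so $|r-s|\le\rho(r,s)\le\lambda|r-s|$. For $1\le x\le n$ and $1\le y<n$, put
$$M_{xy}=\rho(y+1,x)-\rho(y,x),\qquad H_{xy}=\frac1{y-x+1/2}.$$
By (1), $M$ has rank at most $q+1$. By the triangle inequality, $|M_{xy}|\le\lambda$. Its singular values therefore sum to at most $\sqrt{q+1}\,\lambda n$. Hilbert's inequality bounds the spectral norm of $H$ by $3.14\ldots<4$, so $\sum M_{xy}H_{xy}\le4\sqrt{q+1}\,\lambda n$.

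In row $x$ of $M$, the entries in columns $x,\dots,x+k-1$ sum to $\rho(x,x+k)\ge k$. Those in columns $x-k,\dots,x-1$ sum to at most $-k$. Summation by parts on each side of the diagonal gives
$$\sum M_{xy}H_{xy}\ge\sum|H_{xy}|=2\sum_{k=1}^{n-1}\frac{n-k}{k-1/2}\ge2n(\ln n-1).\quad■$$

The triangle inequality is responsible for this bound. The numbers $|r-s|$ are squared Euclidean distances, so the Johnson–Lindenstrauss lemma yields a *semimetric* close to footrule from $O(\log n)$ rules. With more care, polylogarithmically many rules also yield a metric.

**Proposition 5.** *Let $0<\varepsilon<1$, and let $n$ be large in terms of $\varepsilon$. Some neutral metric $d$ with $d_F\le d\le(1+\varepsilon)d_F$ is supported by $O(\varepsilon^{-2}\log^3n)$ scoring rules.*

**Proof:** We sample frequencies from a slightly concave power of $|r-s|$, and let the concavity absorb the sampling error. Below, $c$ and $C$ denote positive absolute constants, and $o(\cdot)$ refers to $n\to\infty$.

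*Construction.* Put $L=\ln n$, $\gamma=c_0\varepsilon$, $\eta=\gamma/L$ and $\alpha=1-\eta$, where $c_0\le1/4$ is a small absolute constant. For $t\ge0$ let
$$F_t(v)=e^{-\alpha v}(1-\cos(te^v)).$$
A change of variable gives $\int_{\mathbb R}F_t=\kappa t^\alpha$, with $c\le\kappa\le C$.

Cut $J=[-2L,2L]$ into $N=\lceil AL^3/\gamma^2\rceil$ equal cells, where $A$ is a large absolute constant. Their length is $h\le4\eta^2/A$. Draw $v_k$ uniformly from cell $k$, independently, and set
$$\varphi(t)=h\sum_{k=1}^NF_t(v_k).$$
For real $1\le s\le t\le n$, define
$$G=F_s+F_t-F_{s+t},\qquad\Delta(s,t)=\varphi(s)+\varphi(t)-\varphi(s+t),\qquad K=1+\ln(t/s).$$
A trigonometric identity gives
$$G(v)=-4e^{-\alpha v}\sin\frac{se^v}2\,\sin\frac{te^v}2\,\cos\frac{(s+t)e^v}2.$$
In particular the integral of $|G|$ outside $J$ is $O(s/n)$. On $J$ we have $e^{\eta v}\le2$. It follows that $\varphi$ is $8L$-Lipschitz, and that on $J$
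$$|G(v)|\le8\min(ste^v,\ s,\ e^{-v}),\qquad|G'(v)|\le16t.\tag{2}$$

*The mean.* We have $\mathbb E\Delta=\kappa(s^\alpha+t^\alpha-(s+t)^\alpha)+O(s/n)$. Moreover,
$$s^\alpha+t^\alpha-(s+t)^\alpha\ge s\big(s^{-\eta}-(s+t)^{-\eta}\big)\ge(2n)^{-\eta}\,\eta s\ln(1+t/s).$$
For $s=1$, the left side is at most $1-\alpha(n+1)^{-\eta}\le C\gamma$. Hence, for an absolute constant $c_1>0$,
$$\mathbb E\Delta(s,t)\ge2c_1\eta sK,\qquad\mathbb E\Delta(1,t)\le C\gamma.\tag{3}$$

*The deviation.* We show that, with probability $1-o(1)$,
$$|\Delta-\mathbb E\Delta|\le c_1\eta sK\quad\text{for all }1\le s\le t\le n.\tag{4}$$

Suppose first that $t/s\le\sqrt L$. The deviation is at most $h$ times the sum of the oscillations of $G$ on the cells. By (2), the cells meeting $\{v:|v+\ln s|\le3\ln L\}$ contribute $O(th\ln L)$, and the others contribute $O(t/L^3)$. Both amounts are $o(s/L)$, so (4) holds for every sample.

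Now suppose that $t/s>\sqrt L$. The square of the minimum in (2) has integral $s^2K$, and the minimum varies by at most a factor $e^h$ within a cell. For a fixed pair $(s,t)$, Hoeffding's inequality therefore gives
$$\Pr\big[|\Delta-\mathbb E\Delta|>\tfrac12c_1\eta sK\big]\le2e^{-c\eta^2K/h}\le2e^{-20K},$$
provided that $A$ is large enough.

If $2^j\le s<2^{j+1}$, round $s$ and $t$ down to multiples of $2^j/\lceil L^3\rceil$. This changes $\Delta$ and $\mathbb E\Delta$ by $O(s/L^2)$, and $K$ by $o(1)$. There are $O(L^7e^k)$ rounded pairs with $k\le K<k+1$. Only integers $k\ge\frac12\ln L-1$ occur, so this count is $O(e^{15k})$. A union bound proves (4).

*The metric.* Fix a sample satisfying (4). By (3), $\Delta(s,t)>0$ and $\Delta(1,t)\le C\gamma$. Also $\varphi(1)\ge c$, because $F_1\ge c$ on $[-1,0]$. Choose $c_0$ so that $\Delta(1,t)<\varepsilon\varphi(1)/2$. Then
$$(1-\varepsilon/2)\varphi(1)<\varphi(t+1)-\varphi(t)\le\varphi(1)\qquad(t=0,\dots,n-1).$$
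So $\varphi$ is increasing and subadditive on these integers. A suitable multiple of $\varphi(|r-s|)$ is thus a metric $\rho$ with $|r-s|\le\rho(r,s)\le(1+\varepsilon)|r-s|$.

We used finitely many strict inequalities on $\Delta$. We may therefore perturb each $\theta_k=e^{v_k}$ so that its sine and cosine are rational. Every $\rho(r,\cdot)$ is then a combination of the constant vector and the $2N$ rational vectors $(\cos s\theta_k)_s$ and $(\sin s\theta_k)_s$. Adding a large multiple of the Borda vector makes each of these decreasing. Together with Borda count, they give $2N+1$ scoring rules supporting $d_\rho$. ■

## 5 Unanimous Preferences

### 5.1 Weakly Paretian Metrics

Suppose that all users rank $a$ above $b$, while $\pi$ does the opposite. Exchanging $a$ and $b$ in $\pi$ does not increase its footrule distance to any user, and strictly decreases its Kendall distance to each. Hence footrule is weakly Paretian and Kendall tau is Paretian. We now prove a near converse for footrule.

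**Proposition 6.** *Let $n\ge5$, let $d_\rho$ be a weakly Paretian metric, and put $g_r=\rho(r,r+1)$. Then*
$$\rho(x,y)=g_x+\dots+g_{y-1}\quad\text{for all }x<y\text{ with }(x,y)\ne(1,n).$$

**Proof:** Let $2\le r\le n-2$ and $s=r+1$. We claim that $r$ is between $p$ and $s$ for every $p<r$, and that $s$ is between $r$ and $u$ for every $u>s$. The formula then follows by induction on $y-x$.

Since $n\ge5$, we have $s\le n-2$ or $r\ge3$. Reversing the order of the positions preserves the hypothesis and exchanges these two cases. So assume $s\le n-2$, and fix $p<r$.

Give weight $1/2$ to the ranking $(p\ s)$. Divide the other half equally among the rankings $(r\ u)$ with $u>s$, of which there are at least two. All these rankings put item $s$ above item $r$.

Let $C_i(x)$ be the weighted average of $\rho(x,\sigma(i))$, so that a ranking $\mu$ has cost $\sum_iC_i(\mu(i))$. Each item $i$ is at position $i$ with weight at least $1/2$, and with larger weight unless $i\in\{p,r,s\}$. The triangle inequality gives $C_i(x)\ge C_i(i)$. Equality for $x\ne i$ requires that $i\in\{p,r,s\}$ and that $x$ be between $i$ and every other position that item $i$ takes. Thus $\mathrm{id}$ is a median, and every median attains equality for every item.

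Now add a small weight on $(r\ n)$. The new medians are the old medians closest to $(r\ n)$. One of them, $\mu$, puts item $s$ above item $r$. At positions $p,r,s$ it lists the items $(p,s,r)$, $(s,p,r)$ or $(s,r,p)$. The last option is the ranking $(p\ s)$, which is excluded because it is farther than $\mathrm{id}$ from $(r\ n)$.

In the first two options, item $r$ is at position $s$, so $s$ is between $r$ and every $u>s$. Position $r$ holds item $p$ or item $s$, so $r$ is between $p$ and $s$. ■

**Proposition 7.** *For $n\ge5$, the least number of scoring rules that support a neutral weakly Paretian metric is $n-1$.*

**Proof:** The top-$r$ rules $(1,\dots,1,0,\dots,0)$, for $1\le r<n$, determine all position counts. They therefore support footrule.

For the lower bound, Proposition 2 shows that the metric is some $d_\rho$. By Proposition 6 and (1), $\mathcal W$ contains the top-$r$ vector for $2\le r\le n-2$. Put $\beta=g_1+\dots+g_{n-1}-\rho(1,n)$. The triangle inequality gives $0\le\beta\le2\min(g_1,g_{n-1})$. Applying (1) to the pairs $(1,2)$ and $(n,n-1)$ shows that $\mathcal W$ also contains
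$$2g_1\mathbf e_1+\beta\mathbf e_n\qquad\text{and}\qquad\beta\mathbf e_1+2g_{n-1}\mathbf e_n,$$
where $\mathbf e_1$ and $\mathbf e_n$ are coordinate vectors. If these two vectors are independent, then $\mathcal W=\mathbb R^n$ and $q\ge n-1$.

Otherwise $g_1=g_{n-1}=\beta/2$. Call this value $g$. Then
$$\rho(x,y)=|\ell(x)-\ell(y)|+g\,|\chi(x)-\chi(y)|.$$
Here $\chi$ is the indicator of $\{1,n\}$, and $\ell(x)=\rho(2,x)$ for $2\le x\le n-1$, with $\ell(1)=0$ and $\ell(n)=\ell(n-1)$. We show that this metric is not weakly Paretian.

Take seven users who agree on positions $3,\dots,n-2$. At positions $1,2,n-1,n$, three list the items $(a,b,c,e)$, two list $(c,a,e,b)$, and two list $(e,a,c,b)$. All rank $a$ above $b$.

Add $2\ell(x)$ to the total cost of placing any item at $x$. This changes the cost of every ranking by the same amount. Up to constants, the costs of $a,b,c,e$ become
$$9\ell+g\chi,\qquad\ell-g\chi,\qquad-\ell+3g\chi,\qquad-\ell-3g\chi.$$
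Their unique minimizers are $2,1,n-1,n$. An item fixed at position $y$ has cost $7\rho(x,y)+2\ell(x)$, which is uniquely minimized at $x=y$. So the only median ranks $b$ above $a$. ■

Without neutrality, the number of rules is still linear in $n$.

**Proposition 8.** *If $q$ scoring rules support a weakly Paretian metric, then $q\ge n/2-2$.*

**Proof:** Otherwise there are more than $q+1$ even positions below $n$. Some nonzero rational vector $z$, orthogonal to $\mathcal W$, then vanishes outside these positions. Let $s$ be its last nonzero position, and scale it so that $z_s=1$. Its entries sum to zero, so $s\ge4$.

Put $X=\{1,\dots,s-2,s\}$, and take a small rational $\delta>0$. Spread weight $1/2+\delta$ evenly over the rankings that fix all items outside $X$ and move item $s$. Give the remaining weight to $(s-1\ \ n)$. All these rankings put item $s$ above item $s-1$.

Let $M_{ir}$ be the weight with which item $i$ takes position $r$. As $\delta\to0$, rows $1$ and $s$ stay bounded away from zero on $X$, and $M_{ii}$ tends to a limit above $1/2$ for $i\le s-2$. Add $2\delta z$ to row $s$ and subtract it from row $1$. This preserves all score totals. For small $\delta$, the new matrix is doubly stochastic and all its diagonal entries are at least $1/2+\delta$.

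By Birkhoff's theorem, this matrix comes from a profile in which $\mathrm{id}$ has weight at least $1/2+\delta$. By Observation 1 and Proposition 1, $\mathrm{id}$ is then the only median of the original profile. It puts $s-1$ above $s$, a contradiction. ■

### 5.2 Paretian Metrics

The impossibility result for Borda count extends to every Paretian rule that looks only at position counts.

**Proposition 9.** *For $n\ge4$, no collection of scoring rules supports a Paretian metric.*

**Proof:** Keep items $5,\dots,n$ fixed. The profiles $(\langle1,2,3,4\rangle,\langle3,4,1,2\rangle)$ and $(\langle3,2,1,4\rangle,\langle1,4,3,2\rangle)$ have equal totals under every scoring rule. By Observation 1 and Proposition 1, $\langle3,2,1,4\rangle$ is a median of both. In the first profile, both users rank $1$ above $2$. ■

We must therefore turn to general tallies. Kendall tau is supported by the $\binom n2$ pairwise counts, and this is optimal up to one tally.

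**Proposition 10.** *For $n\ge9$, any collection of tallies that supports a neutral Paretian metric has at least $\binom n2-1$ members.*

We use a result of Rasala [1977]. For $n\ge9$, the only irreducible representations of $S_n$ of dimension less than $n(n-3)/2$ are the trivial representation, the standard representation on the zero-sum vectors of $\mathbb R^n$, and their products with the sign. We call these four *small*.

**Proof:** Let $V$ be the span of the differences $d(\pi,\cdot)-d(\pi',\cdot)$. By neutrality, $S_n$ acts on $V$ through $(\tau f)(\sigma)=f(\sigma\tau)$, and every $f\in V$ sums to zero. By Proposition 1, the number of tallies is at least $\dim V$.

First, $V$ contains the standard representation. Consider the profile of all rankings that put item $1$ first. The metric is Paretian, so not every ranking is a median. Hence some $f\in V$ has nonzero sum on this profile. The map
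$$f\mapsto\Big(\sum_{\sigma:\,\sigma(i)=1}f(\sigma)\Big)_{i=1}^n$$
is therefore a nonzero equivariant map from $V$ to the standard representation, which is irreducible.

Second, $V$ has an irreducible component that is not small. Suppose otherwise. Since $f(\sigma)=(\sigma f)(\mathrm{id})$, every $f\in V$ is then a sum of matrix coefficients of small representations. On even permutations it has the form $\sum_if_i(\sigma(i))$. Keep items $7,\dots,n$ fixed, and consider the profiles
$$(\langle4,1,3,2,5,6\rangle,\langle1,2,5,4,6,3\rangle)\quad\text{and}\quad(\langle1,2,3,4,5,6\rangle,\langle4,1,5,2,6,3\rangle).$$
All four rankings are even, and the two profiles have the same position counts. Every $f\in V$ has the same sum on both, so they have the same medians. By Observation 1, $\mathrm{id}$ is a median of the first profile, although both of its users rank $4$ above $3$. This is a contradiction.

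Thus $\dim V\ge(n-1)+n(n-3)/2=\binom n2-1$. ■

## 6 Application to Clustering

The clustering algorithm of [Viappiani, 2015] alternates between assigning rankings to centroids and recomputing the centroids. If tallies support the distance, the second step needs only the size and totals of each cluster. Totals can be updated when a user changes cluster, and added across separate collections of data. For a metric $d_\rho$, the centroid is then found by minimum-cost matching, as Dwork *et al.* [2001] do for footrule.

Our results describe how large such a summary must be if it is to serve populations of every size. Spearman distance uses $n$ totals per cluster. A metric needs about $n\log_2n$, and a neutral Paretian metric needs about $n^2/2$.

Proposition 5 provides an intermediate choice. With $O(\varepsilon^{-2}n\log^3n)$ totals per cluster, both steps use the same metric, and each centroid is within a factor $1+\varepsilon$ of optimal for footrule and $2(1+\varepsilon)$ for Kendall tau. This guarantee is asymptotic, and we have not tested it experimentally.

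## 7 Conclusion

A metric requires exactly $\lceil\log_2n\rceil$ scoring rules. A neutral weakly Paretian metric requires $n-1$, and a Paretian metric cannot be obtained from scoring rules at all. Three gaps remain:

- Propositions 4 and 5 differ by a logarithmic factor.
- Proposition 10 leaves one tally undecided.
- We do not know whether Propositions 7 and 10 hold without neutrality.

The closest earlier results are the impossibility statements of Viappiani [2015], which belong to the study of distance rationalizability [Elkind *et al.*, 2009]. Zwicker [2008] and Lahaie and Shah [2014] describe voting rules through averages in Euclidean space, the latter using representation theory. Compilation complexity [Chevaleyre *et al.*, 2009] counts the bits needed to summarize votes for a given rule. Here we minimize the number of additive statistics over all metrics.

Several tools come from elsewhere. The bound $2^q$ for antipodal sets is due to Danzer and Grünbaum [1962]. Magen and Moharrami [2008] showed that the triangle inequality obstructs dimension reduction for squared Euclidean distances. Testing against the Hilbert matrix, as in Proposition 4, goes back to Kwapień and Pełczyński [1970]. The orders $\log^2n$ and $\log^3n$ also appear in the bounds of Alon *et al.* [2013] for the approximate rank of the greater-than matrix. Proposition 5 uses random Fourier features [Rahimi and Recht, 2007], with the added requirement that every triangle inequality hold exactly.
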